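\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\G}{\mathcal G}
\newcommand{\E}{\mathcal E}
\newcommand{\Ec}{\mathcal C}
\newcommand{\Eu}{\mathcal U}
\newcommand{\F}{\mathcal F}
\newcommand{\T}{\mathbb T}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ain}{a^{\mathrm{in}}}
\newcommand{\aout}{a^{\mathrm{out}}}
\newcommand{\nZ}[1]{\|#1\|_{\Z}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

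\title{Resonance Bounds and Exact Schr\"odinger Control\\
on Metric Graphs with Arbitrary Edge Lengths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the internally controlled Schr\"odinger equation with a real
bounded potential on a compact metric graph, with Kirchhoff, Dirichlet and
Neumann vertex conditions. Nguyen proved that the Graph Geometric Control
Condition (GGCC) characterizes exact controllability when the potential
vanishes and the edge lengths are rationally independent. We extend this
theorem to an inequality valid for all lengths and all such potentials: if the
equation is exactly controllable and the lengths satisfy $r$ independent
rational relations, then GGCC holds after at most $r$ edges are added to the
control region. The resulting bound on the Hausdorff dimension of the set of
controllable metrics is attained on every Dirichlet star.

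We also give a necessary and sufficient condition for exact controllability of
every metric, in terms of the high-frequency behavior of the secular matrix,
and we show that there is never a positive minimal time. The condition is made
explicit for stars and, for the free equation, for all graphs whose lengths span
a rational vector space of dimension at most two. Finally, we exhibit a
four-edge graph and a control region violating GGCC for which the free equation
is exactly controllable for some metric if and only if Littlewood's conjecture
is false.
\end{abstract}

\section{Introduction}\label{sec:intro}

Ammari, Duca, Joly and Le Balc'h~\cite{ADJL} showed that the Schr\"odinger
equation on a finite metric graph is exactly controllable in every time under
their Graph Geometric Control Condition (GGCC). They also found controllable
metrics for which GGCC fails, and conjectured that such metrics are negligible.
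Nguyen~\cite{N} proved this for the free equation: GGCC is necessary whenever
the edge lengths are rationally independent. For resonant metrics, \cite{N}
gives a sufficient condition for noncontrollability that involves only regular
points of the secular set. Singular points, potentials and the classification
of the exceptional metrics are left open there.

Two difficulties arise for a resonant metric. First, its phase orbit stays in a
proper subtorus, and this subtorus may carry an unobserved state only at
singular secular points. Second, eigenfunctions taken one at a time no longer
decide the question, since well observed eigenfunctions with close eigenvalues
can have a poorly observed sum.

Our first contribution is a quantitative form of the necessity of GGCC that
holds for every metric. We split a multiple secular eigenvalue along a direction
tangent to the subtorus. Carath\'eodory's theorem supplies a nonnegative
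direction that moves every controlled edge and at most one uncontrolled edge per
rational relation. Thus each relation can compensate for at most one missing
controlled edge.

Our second contribution is an exact criterion. It accounts for clusters of
eigenvalues and does not depend on the control time. Our third contribution is
to evaluate this criterion for several classes of graphs and metrics. On one
small graph the evaluation leads to Littlewood's conjecture.

\subsection{Main results}

Let $\G$ be a finite connected graph with edge set $\E$ and lengths
$\ell\in(0,\infty)^\E$. Loops and parallel edges are permitted. Each vertex of
degree one is called \emph{exterior} and carries a Dirichlet or a Neumann
condition. The other vertices are \emph{interior} and carry Kirchhoff
conditions. Throughout, $V\in L^\infty(\G;\R)$, $A=-\Delta_{\G,\ell}+V$, and
$\omega\subset\G$ is a measurable set of positive measure. We study
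\begin{equation}\label{eq:S}
i\partial_t\psi=A\psi+\mathbf 1_\omega h,\qquad h\in L^2((0,T)\times\G).
\end{equation}
It is \emph{exactly controllable in time $T$} if any state in $L^2(\G)$ can be
steered to any other in time $T$.

An edge $e$ is \emph{controlled} if $|\omega\cap e|>0$. We write $\Ec$ for the
set of controlled edges and $\Eu=\E\setminus\Ec$. A \emph{primitive subgraph} is
a simple cycle or a simple path between two exterior vertices. We say that GGCC
holds if every primitive subgraph contains a controlled edge. For open $\omega$
this is the original condition, by \cite[Theorem~1.2]{ADJL}. The \emph{defect}
$b$ is the least number of edges that must be added to $\Ec$ for GGCC to hold.
Equivalently, $b$ is the first Betti number of the uncontrolled subgraph after
all exterior vertices are identified to one point. Put
\[
\Lambda_\ell=\{m\in\Z^\E:m\cdot\ell=0\},\qquad
\rho(\ell)=\rank\{m|_{\Eu}:m\in\Lambda_\ell\}.
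\]
Thus $\rho(\ell)$ counts the independent rational relations among the
uncontrolled lengths, modulo the $\Q$-span of the controlled ones. We call
$\ell$ \emph{separated} if no nontrivial combination of the controlled lengths
with nonnegative integer coefficients lies in the $\Q$-span of the uncontrolled
lengths.

\begin{theorem}[Resonance bound]\label{thm:bound}
Let $\ell$, $V$ and $\omega$ be as above.
\begin{enumerate}[label=(\roman*)]
\item If \eqref{eq:S} is exactly controllable in some time, then
\[
b\le\rho(\ell)\le\rank\Lambda_\ell .
\]
\item Suppose that $\rho(\ell)=0$, or else that $\ell$ is separated and no
uncontrolled edge ends at a Neumann vertex. Then, for each $T>0$, exact
controllability in time $T$ is equivalent to GGCC.
\item Fix the combinatorial graph, the vertex conditions and $\Ec$. The set of
$\ell$ for which \eqref{eq:S} is exactly controllable for some choice of $V$,
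$\omega$ and $T$ has Hausdorff dimension at most $|\E|-b$. On every star with
Dirichlet ends equality holds, already with $V=0$.
\end{enumerate}
\end{theorem}

The control theorem of \cite{N} is the case $\Lambda_\ell=0$, $V=0$, $\omega$
open. Part (ii) allows many relations. For example, on a graph with Dirichlet
ends and one controlled edge, it suffices that the length of this edge is not a
rational combination of the other lengths, which may be arbitrary.

For the exact criterion, let $U(\theta)$ be the usual unitary secular matrix of
size $2|\E|$, recalled in Section~\ref{sec:prelim}. Let $P$ be the orthogonal
projection onto the coordinates of the controlled edges, and define the
corrected phases
\[
\vartheta_e(k)=k\ell_e-\frac1{2k}\int_eV\dd x .
\]

\begin{theorem}[Criterion for every metric]\label{thm:criterion}
The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item Equation \eqref{eq:S} is exactly controllable in some time.
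\item Equation \eqref{eq:S} is exactly controllable in every time $T>0$.
\item No eigenfunction of $A$ vanishes on all controlled edges, and
\begin{equation}\label{eq:criterion}
\liminf_{k\to\infty}\ \min_{|a|=1}
\Bigl(k\,\bigl|\bigl(I-U(\vartheta(k))\bigr)a\bigr|+|Pa|\Bigr)>0 .
\end{equation}
\end{enumerate}
\end{theorem}

We say that \eqref{eq:S} is \emph{controllable} when these properties hold. They
depend on $\omega$ only through $\Ec$, and \eqref{eq:criterion} depends on $V$
only through its integrals over the edges. The equivalence of (i) and (ii)
answers the small-time question left open for the X graph in
\cite[Theorem~1.11 and Section~7.2]{ADJL}.

Theorem~\ref{thm:star} evaluates the criterion for all stars, metrics and
potentials. For instance, the free equation on a Dirichlet star with one
controlled edge $e_0$ is controllable if and only if, for all distinct
$e,f\in\Eu$, the ratio $\ell_e/\ell_f$ is badly approximable and
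$\ell_{e_0}\in\Z\ell_e+\Z\ell_f$. Theorem~\ref{thm:two} evaluates it for the
free equation on any graph whose lengths span a $\Q$-vector space of dimension
at most two.

In dimension three a classical problem appears. Let $\nZ{x}=\dist(x,\Z)$.
Littlewood's conjecture asserts that
$\liminf_{n\to\infty}n\nZ{n\alpha}\nZ{n\beta}=0$ for all real $\alpha,\beta$.

\begin{theorem}[Ring with two pendant edges]\label{thm:ring}
Let $\G$ consist of two parallel edges $e_1,e_2$ between vertices $v,v'$, a
pendant edge $e_3$ at $v$ and a pendant edge $e_4$ at $v'$, both with Neumann
ends. Let $V=0$ and $\Ec=\{e_3,e_4\}$, so that GGCC fails. Put
\[
L=\ell_1+\ell_2,\qquad \alpha=\frac{2\ell_1}L,\qquad
\beta=\frac{2\ell_4}L,\qquad \gamma=\frac{2(\ell_3+\ell_4)}L .
\]
Then \eqref{eq:S} is controllable if and only if
\begin{equation}\label{eq:littlewood}
\gamma\in\Z\qquad\text{and}\qquad
\liminf_{n\to\infty}n\nZ{n\alpha}\nZ{n\beta}>0 .
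\end{equation}
Consequently, Littlewood's conjecture is true if and only if no metric makes
this configuration controllable.
\end{theorem}

\subsection{Related work}

\paragraph{Graph control and the GGCC problem.}
Diophantine conditions on edge lengths have long been used in the control of
networks; see D\'ager and Zuazua~\cite{DZ}. Sufficiency of GGCC, with bounded
potentials and open $\omega$, is \cite[Theorem~1.9]{ADJL}. The X graph of
\cite[Theorem~1.11]{ADJL} is a Dirichlet star with two pairs of equal edges, one
edge of each pair being controlled. It is shown there, using the symmetry, that
the free equation is controllable in some time exactly when the ratio of the two
lengths is badly approximable. Theorem~\ref{thm:star} contains this example.
The closest general result is \cite{N}.

\paragraph{Secular geometry and scars.}
The description of the spectrum by a linear flow on a torus goes back to Barra
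and Gaspard~\cite{BG}; see also \cite{BK}. Colin de Verdi\`ere~\cite{CdV}
identified primitive subgraphs as the minimal supports of semiclassical measures
for generic metrics. He removed multiplicity by shortening all edges off the
support, using the positivity of the first variation. Nguyen~\cite{N} used this
device with mixed boundary conditions and formulated accessibility of regular
scars through the orbit closure of a fixed metric. We take from these two papers
the model scars, the positivity idea and the use of the orbit closure.

\paragraph{Resolvent tests and small times.}
A resolvent estimate characterizes observability of a unitary group in
\emph{some} time~\cite{BZ,M}. To obtain every time we group the eigenvalues into
clusters of bounded size, as in Ingham-type theorems with weakened gap
conditions~\cite{BKL}. We then apply the compactness--uniqueness argument of
Bardos, Lebeau and Rauch~\cite{BLR}.

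\paragraph{Positioning of the present work.}
The deformation used in \cite{CdV,N} generally leaves the orbit closure of a
resonant metric. Here it is chosen inside that closure, and counting the edges
it must move gives Theorem~\ref{thm:bound}(i). The converse statements come from
following the secular equation to precision $o(1/k)$. We know of no earlier
equivalence between a controllability statement on a graph and Littlewood's
conjecture.

\section{Metric-graph, secular, and arithmetic preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ and $\|\cdot\|_\omega$ for the norms of $L^2(\G)$ and
$L^2(\omega)$. The operator $A$ is self-adjoint, bounded below, and has compact
resolvent. By duality, exact controllability in time $T$ is equivalent to
\begin{equation}\label{eq:obs}
\|z\|^2\le C_T\int_0^T\|e^{-itA}z\|_\omega^2\dd t,\qquad z\in L^2(\G).
\end{equation}

\paragraph{The orbit closure.}
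Let $\T=\R/2\pi\Z$, and let $[x]\in\T^\E$ be the class of $x\in\R^\E$. Set
\[
H_\ell=\overline{\{[k\ell]:k\in\R\}},\qquad
W_\ell=\{y\in\R^\E:m\cdot y=0\text{ for all }m\in\Lambda_\ell\}.
\]
By Kronecker's theorem, $H_\ell$ is the subtorus with Lie algebra $W_\ell$. Its
dimension is that of the $\Q$-span of the lengths, and every tail
$\{[k\ell]:k\ge k_0\}$ is dense in it. If the lengths of the edges in a set $K$
are rationally independent, then $H_\ell$ projects onto $\T^K$. Note also that
$(\varphi(\ell_e))_{e\in\E}\in W_\ell$ for every $\Q$-linear functional
$\varphi$ on the $\Q$-span of the lengths.

\paragraph{Bond amplitudes.}
Each edge $e$ carries two directed bonds $\nu,\bar\nu$. Let $u$ be $H^2$ on each
edge, and let $u_\nu(x)$, $0\le x\le\ell_e$, be $u$ read along $\nu$. For $k>0$
put
\[
p_\nu=\frac12\Bigl(u_\nu+\frac{u_\nu'}{ik}\Bigr),\qquad
\aout_\nu=p_\nu(0),\qquad \ain_\nu=p_\nu(\ell_e).
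\]
Then $u_\nu(x)=p_\nu(x)+p_{\bar\nu}(\ell_e-x)$. The vertex conditions are
equivalent to $\aout=S\ain$, where $S$ is a constant unitary matrix~\cite{BK}.
Its block at a vertex is $-1$ at a Dirichlet end, $1$ at a Neumann end, and
$\frac2dJ-I$ at an interior vertex of degree $d$, with $J$ the matrix of ones.

For $y\in\R^\E$, let $\widehat y$ be the diagonal matrix with entry $y_e$ on
both bonds of $e$. Define
\[
D(\theta)=e^{i\widehat\theta},\qquad U(\theta)=D(\theta)S,\qquad
N(\theta)=\ker(I-U(\theta)),\qquad |a|_e^2=|a_\nu|^2+|a_{\bar\nu}|^2 .
\]
A vector $a$ is \emph{invisible} if $Pa=0$. An eigenfunction is invisible if it
vanishes on all controlled edges. A phase $\theta$ is invisible if $N(\theta)$
contains a nonzero invisible vector.

Condition \eqref{eq:criterion} fails exactly when there is an \emph{unobserved
sequence}: numbers $k_n\to\infty$ and vectors $a_n$ with
\begin{equation}\label{eq:unobserved}
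|a_n|\asymp1,\qquad Pa_n\to0,\qquad
\bigl(I-U(\vartheta(k_n))\bigr)a_n=o(1/k_n).
\end{equation}
Since $\vartheta(k)-k\ell\to0$, every limit point of $[k_n\ell]$ is then an
invisible phase in $H_\ell$.

\paragraph{Waves.}
Represent a phase $\theta$ by positive numbers $\theta_e$. A
\emph{$\theta$-wave} is a family $w$ of solutions of $-w_e''=w_e$ on
$[0,\theta_e]$, with no vertex conditions. Its amplitudes are defined as above
with $k=1$. The map $w\mapsto a=\ain$ is a linear bijection, and
$\ain=D(\theta)\aout$. Let $\delta(w)$ be the sum of the moduli of the errors in
the vertex conditions. Then
\begin{equation}\label{eq:wave}
|(I-U(\theta))a|=|\aout-S\ain|\asymp\delta(w),\qquad
|a|_e^2=\tfrac12\bigl(|w_e|^2+|w_e'|^2\bigr).
\end{equation}
The comparison is uniform in $\theta$, since it concerns two fixed seminorms of
the boundary data with the same kernel. Taking real or imaginary parts, we may
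always assume that an unobserved sequence comes from real waves.

For a real wave, $z_e=w_e-iw_e'$ satisfies $z_e(x)=e^{ix}z_e(0)$. For two real
waves we have
\begin{equation}\label{eq:form}
\langle\widehat ya,\tilde a\rangle
=\frac12\sum_{e\in\E}y_e\re\bigl(z_e\overline{\tilde z_e}\bigr).
\end{equation}

\section{High-frequency reduction and the exact criterion}

\subsection{Quasimodes and the secular matrix}

Below, $C$ denotes constants and $\varepsilon(k)$ functions tending to zero as
$k\to\infty$. Both depend only on $\G,\ell,V,\omega$.

\begin{lemma}[Secular reduction]\label{lem:reduction}
The following hold for all large $k$.
\begin{enumerate}[label=(\alph*)]
\item Let $u\in\operatorname{Dom}A$, $a=\ain$ and $g=(A-k^2)u$. Then
\begin{equation}\label{eq:red1}
k\,|(I-U(\vartheta(k)))a|\le C\|g\|+\varepsilon(k)|a|,
\end{equation}
and, for $X=e$ or $X=e\cap\omega$,
\begin{equation}\label{eq:mass}
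\bigl|\,\|u\|_{L^2(X)}-|X|^{1/2}|a|_e\bigr|\le\varepsilon(k)(|a|+\|g\|).
\end{equation}
\item For every vector $a$ there is $u\in\operatorname{Dom}A$ with $\ain=a$ and
\begin{equation}\label{eq:red2}
\|(A-k^2)u\|\le Ck\,|(I-U(\vartheta(k)))a|+\varepsilon(k)|a| .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
First let $u$ be any edgewise $H^2$ function, with $a=\ain$ and
$g=-u''+(V-k^2)u$. Then $p_\nu'=ikp_\nu+(Vu-g)_\nu/(2ik)$, so
\begin{equation}\label{eq:duhamel}
p_\nu(x)=e^{ik(x-\ell_e)}a_\nu
-\frac1{2ik}\int_x^{\ell_e}e^{ik(x-s)}(Vu-g)_\nu(s)\dd s .
\end{equation}
Hence $\|u\|_\infty\le2|a|+Ck^{-1}(\|u\|_\infty+\|g\|)$. For large $k$ we absorb
the term in $\|u\|_\infty$ and obtain, uniformly in $x$,
\begin{equation}\label{eq:approx}
u_\nu(x)=a_\nu e^{ik(x-\ell_e)}+a_{\bar\nu}e^{-ikx}
+O\bigl(k^{-1}(|a|+\|g\|)\bigr).
\end{equation}
The Riemann--Lebesgue lemma for $\mathbf 1_X$ now gives \eqref{eq:mass}.
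Insert \eqref{eq:approx} in \eqref{eq:duhamel} at $x=0$:
\[
\aout_\nu=e^{-ik\ell_e}\Bigl(1+\frac i{2k}\int_eV\Bigr)a_\nu
+\frac{ia_{\bar\nu}}{2k}\int_0^{\ell_e}e^{-2iks}V_\nu(s)\dd s
+O\bigl(k^{-2}|a|+k^{-1}\|g\|\bigr).
\]
The coefficient of $a_\nu$ is $e^{-i\vartheta_e(k)}+O(k^{-2})$, and the
oscillatory integral tends to zero. Therefore
\begin{equation}\label{eq:transfer}
k\,|a-D(\vartheta(k))\aout|\le C\|g\|+\varepsilon(k)|a| .
\end{equation}
If $u\in\operatorname{Dom}A$, then $\aout=Sa$ and this is \eqref{eq:red1}.

For (b), the edgewise solutions with $g=0$ form a space of dimension $2|\E|$. On
it the map $u\mapsto\ain$ is injective by \eqref{eq:approx}, hence bijective.
Let $\tilde u$ be the solution with $\ain=a$, and put $d=Sa-\aout(\tilde u)$. By
\eqref{eq:transfer},
\[
|d|\le|(I-U(\vartheta(k)))a|+k^{-1}\varepsilon(k)|a| .
\]
Fix a smooth $\chi$ equal to $1$ near $0$ and to $0$ for
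$x\ge\frac12\min_e\ell_e$. For each bond $\nu$, add to $\tilde u$ the function
$d_\nu\chi(x)e^{ikx}$, written in the coordinate of $\nu$. This adds $d_\nu$ to
$\aout_\nu$ and changes no other amplitude. The resulting $u$ satisfies
$\ain=a$, $\aout=Sa$ and $\|(A-k^2)u\|\le Ck|d|$.
\end{proof}

\subsection{Observability in every time}

\begin{proposition}[Resolvent test without a minimal time]\label{prop:time}
For each $T>0$, inequality \eqref{eq:obs} is equivalent to the existence of $C$
such that
\begin{equation}\label{eq:hautus}
\|u\|\le C\bigl(\|(A-\lambda)u\|+\|u\|_\omega\bigr),
\qquad u\in\operatorname{Dom}A,\ \lambda\in\R .
\end{equation}
\end{proposition}

\begin{proof}
Since $\|e^{-itA}u-e^{-it\lambda}u\|\le t\|(A-\lambda)u\|$, \eqref{eq:obs}
implies \eqref{eq:hautus}. Conversely, assume \eqref{eq:hautus}. Adding a
constant to $A$, we may suppose $A\ge1$. Let $(\phi_j)$ be an orthonormal
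eigenbasis with nondecreasing eigenvalues $\lambda_j=k_j^2$. Fix a nonzero
$\chi\in C_c^\infty(0,T)$ with $0\le\chi\le1$, and put
\[
q(z)=\int\chi(t)\|e^{-itA}z\|_\omega^2\dd t .
\]

\emph{Step 1: boundedly many modes.}
We claim that for each $M$ there is $c_M>0$ such that $q(z)\ge c_M\|z\|^2$
whenever $z$ is a combination of at most $M$ of the $\phi_j$.

Otherwise there are unit vectors $z^n=\sum_{j=1}^Mz_j^n$ with $q(z^n)\to0$,
where the $z_j^n$ are mutually orthogonal and $Az_j^n=\lambda_j^nz_j^n$. Pass to
a subsequence along which each $\lambda_j^n-\lambda_l^n$ converges in
$[-\infty,\infty]$ and each $\langle z_j^n,z_l^n\rangle_{L^2(\omega)}$
converges. The latter limits form the Gram matrix of some vectors
$\zeta_1,\dots,\zeta_M\in\C^M$.

Put $j$ and $l$ in the same class if $\lambda_j^n-\lambda_l^n$ stays bounded. In
each class $J$ fix an index $j_0$ and set
$\mu_j=\lim(\lambda_j^n-\lambda_{j_0}^n)$. Since $\widehat\chi$ vanishes at
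infinity,
\[
0=\lim q(z^n)
=\sum_J\int\chi(t)\Bigl|\sum_{j\in J}e^{-it\mu_j}\zeta_j\Bigr|^2\dd t .
\]
Exponentials with distinct frequencies are linearly independent on any interval.
So $\sum_{j\in J'}\zeta_j=0$ for each level set $J'\subset J$ of
$j\mapsto\mu_j$. The vectors $u^n=\sum_{j\in J'}z_j^n$ thus satisfy
$\|u^n\|_\omega\to0$, and also $(A-\lambda_l^n)u^n\to0$ for $l\in J'$. By
\eqref{eq:hautus}, $u^n\to0$. Summing over all $J'$ contradicts $\|z^n\|=1$.

\emph{Step 2: high frequencies.}
Dirichlet--Neumann bracketing and the min--max principle give
$k_j=\pi j/\sum_e\ell_e+O(1)$. Choose $M$ with $k_{j+M}-k_j\ge1$ for all $j$.
Cut the index set between $j$ and $j+1$ whenever $k_{j+1}-k_j\ge1/M$. The
resulting blocks have at most $M$ elements. If $j,l\ge n_0$ lie in different
blocks, then $|k_j-k_l|\ge c|j-l|$, and so
\[
|\widehat\chi(\lambda_j-\lambda_l)|\le Ck_{n_0}^{-2}|j-l|^{-2}.
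\]
Apply Step~1 within each block and Schur's test to the remaining terms. For
$n_0$ large and $z$ in the closed span of $(\phi_j)_{j\ge n_0}$, we get
\[
q(z)\ge(c_M-Ck_{n_0}^{-2})\|z\|^2\ge\tfrac12c_M\|z\|^2 .
\]

\emph{Step 3: low frequencies.}
Let $\Gamma_T=\int_0^Te^{itA}\mathbf 1_\omega e^{-itA}\dd t\ge0$. By Step~2, its
quadratic form is coercive on a subspace of finite codimension. By min--max, $0$
is not in its essential spectrum. Hence $Z_T=\ker\Gamma_T$ has finite dimension,
for every $T>0$, and it remains to show that $Z_T=0$.

The space $Z_t$ consists of the data whose evolution vanishes on
$(0,t)\times\omega$, so it decreases with $t$. There are therefore
$0<t_1<t_2\le T$ with $Z_{t_1}=Z_{t_2}$. For $0\le s\le t_2-t_1$ we have
$e^{-isA}Z_{t_2}\subset Z_{t_1}=Z_{t_2}$. Thus $Z_{t_2}$ is invariant under the
group. If it were nonzero, it would contain an eigenfunction vanishing on
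$\omega$, contrary to \eqref{eq:hautus}. So $Z_T\subset Z_{t_2}=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}]
By Proposition~\ref{prop:time}, (i) and (ii) are both equivalent to
\eqref{eq:hautus}. An invisible eigenfunction violates \eqref{eq:hautus}. So
does an unobserved sequence: by \eqref{eq:red2} and \eqref{eq:mass}, it yields
$u_n$ with $\|u_n\|\asymp1$, $(A-k_n^2)u_n\to0$ and $\|u_n\|_\omega\to0$.

Conversely, suppose that $\|u_n\|=1$, $(A-\lambda_n)u_n\to0$ and
$\|u_n\|_\omega\to0$. The numbers $\lambda_n$ are bounded below. If a
subsequence is bounded, compactness of the resolvent gives an eigenfunction
vanishing almost everywhere on $\omega$. A nonzero solution on an edge has
isolated zeros, so this eigenfunction is invisible. Otherwise
$\lambda_n=k_n^2\to\infty$, and \eqref{eq:red1}--\eqref{eq:mass} show that the
vectors $\ain(u_n)$ form an unobserved sequence.
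\end{proof}

\section{Scar accessibility at singular secular points}

For a phase $\theta$ and a direction $y\in\R^\E$, define
\[
N(\theta,y)=\{a\in N(\theta):\widehat ya\perp N(\theta)\}.
\]
This is the kernel of the Hermitian form $\langle\widehat ya,\tilde a\rangle$ on
$N(\theta)$. In particular, $N(\theta,0)=N(\theta)$.

\begin{lemma}[First-order splitting]\label{lem:split}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item If $a\in N(\theta,y)$, there is a vector $a'$ with
$(I-U(\theta+ty))(a+ta')=O(t^2)$ as $t\to0$.
\item Let $t_n>0$, $t_n\to0$, $x_n/t_n\to y$ and $a_n\to a$. If
$(I-U(\theta+x_n))a_n=o(t_n)$, then $a\in N(\theta,y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $U=U(\theta)$. Since $U$ is unitary, the range of $I-U$ is
$N(\theta)^\perp$. Moreover,
\[
I-U(\theta+x)=I-U-i\widehat xU+O(|x|^2).
\]
For (a), choose $a'$ with $(I-U)a'=i\widehat ya$. For (b), passing to the limit
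gives $a\in N(\theta)$. Now pair the hypothesis with $\tilde a\in N(\theta)$.
The term $(I-U)a_n$ drops out. Dividing by $t_n$ and letting $n\to\infty$ gives
$\langle\widehat ya,\tilde a\rangle=0$.
\end{proof}

\begin{proposition}[Accessibility along the orbit closure]\label{prop:access}
Let $\theta\in H_\ell$ and $y\in W_\ell$ satisfy $N(\theta,y)\ne0$. Then $A$ has
eigenfunctions with eigenvalues $k_n^2\to\infty$ whose amplitude vectors $\ain$
converge to a unit vector of $N(\theta,y)$. If moreover
$N(\theta,y)\subset\ker P$, then \eqref{eq:S} is not controllable.
\end{proposition}

\begin{proof}
Put $t_n=1/n$. Since $\theta+t_ny\in H_\ell$, there is $\kappa_n\ge n^2$ with
$\dist([\kappa_n\ell],\theta+t_ny)\le t_n^2$. Then
$[\vartheta(\kappa_n)]=\theta+t_ny+O(t_n^2)$. Lemma~\ref{lem:split}(a) gives
unit vectors on which $I-U(\vartheta(\kappa_n))$ is $O(t_n^2)$.

Let $\tilde u_n$ be the corresponding functions from
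Lemma~\ref{lem:reduction}(b). As $\kappa_nt_n^2\ge1$, they satisfy
$\|(A-\kappa_n^2)\tilde u_n\|\le C\kappa_nt_n^2$. The remainder in
\eqref{eq:approx} is therefore $O(t_n^2)$, and so $\|\tilde u_n\|\asymp1$. By
the spectral theorem, $A$ has an eigenvalue $k_n^2$ with
$|k_n-\kappa_n|\le Ct_n^2$.

Let $a_n$ be the amplitude vector of an associated eigenfunction. It is nonzero
by \eqref{eq:approx}, and we normalize it by $|a_n|=1$. We have
$[\vartheta(k_n)]=\theta+t_ny+O(t_n^2)$ and, by \eqref{eq:red1},
\[
(I-U(\vartheta(k_n)))a_n=o(1/k_n)=o(t_n).
\]
By Lemma~\ref{lem:split}(b), a subsequence of $(a_n)$ converges to a vector of
$N(\theta,y)$. If this space lies in $\ker P$, the subsequence is unobserved,
and Theorem~\ref{thm:criterion} applies.
\end{proof}

\begin{remark}
The regular accessibility condition of \cite{N} corresponds to $V=0$, $y=0$ and
$\dim N(\theta)=1$. Proposition~\ref{prop:access} requires no simplicity, either
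at $\theta$ or along the sequence of eigenvalues.
\end{remark}

\begin{corollary}[Nonnegative directions]\label{cor:positive}
Let $\theta\in H_\ell$, and let $y\in W_\ell$ be nonnegative on $\E$ and
positive on $\Ec$. If $N(\theta)$ contains a nonzero vector supported on the
edges where $y_e=0$, then \eqref{eq:S} is not controllable.
\end{corollary}

\begin{proof}
Such a vector satisfies $\widehat ya=0$, so $N(\theta,y)\ne0$. Every
$a\in N(\theta,y)$ satisfies
$\sum_ey_e|a|_e^2=\langle\widehat ya,a\rangle=0$, and hence $Pa=0$. Apply
Proposition~\ref{prop:access}.
\end{proof}

\section{The resonance bound and graph geometric control}

The first lemma records known facts from \cite[Section~4]{CdV} and \cite{N}, in
the form needed here.

\begin{lemma}[Primitive supports and model scars]\label{lem:primitive}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Under GGCC there are no invisible eigenfunctions and no invisible phases.
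\item Let $K\subset\Eu$ be primitive. Suppose that $\theta_e=\pi/2$ on the edges
of $K$ ending at a Neumann vertex, and $\theta_e=0$ on its other edges. Then
$N(\theta)$ contains a nonzero vector supported on $K$, whatever the phases off
$K$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Consider an eigenfunction, or a nonzero wave with $\delta(w)=0$. Its support
is a union of edges. An interior vertex cannot have degree one in the support,
since continuity and the Kirchhoff condition would give zero Cauchy data on the
corresponding edge. So the support contains a primitive subgraph, and under GGCC
it contains a controlled edge.

(b) Represent the phases on $K$ by $\pi/2$ and $2\pi$. Since $K\ne\G$, it
contains an interior vertex. Let $s$ be signed arclength along $K$ from that
vertex, and take $w=\sin s$ on $K$ and $w=0$ elsewhere. This function is $C^1$
along $K$, has zero derivative at the Neumann ends of $K$, and vanishes at all
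other vertices. Hence $\delta(w)=0$.
\end{proof}

\begin{lemma}[A sparse nonnegative tangent direction]\label{lem:sparse}
There are a set $\F\subset\Eu$ with $|\F|=\rho(\ell)$ and a nonnegative vector
$y\in W_\ell$ such that:
\begin{enumerate}[label=(\alph*)]
\item $y=\ell$ on $\Ec$ and $y=0$ on $\Eu\setminus\F$;
\item the lengths of the edges in $\Eu\setminus\F$ are rationally independent.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $R$ be a matrix whose rows form a basis of $\Lambda_\ell$, and let $R_e$ be
its columns. Then $W_\ell=\ker R$, and the columns $(R_e)_{e\in\Eu}$ span a
space of dimension $\rho(\ell)$. By Carath\'eodory's theorem for cones, a
nonnegative combination of finitely many vectors is a nonnegative combination of
a linearly independent subfamily. Completing this subfamily, we find a basis
$(R_e)_{e\in\F}$ of the span, with $\F\subset\Eu$, and numbers $y_e\ge0$ such
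that
\[
\sum_{e\in\Eu}\ell_eR_e=\sum_{e\in\F}y_eR_e .
\]
Extend $y$ as prescribed in (a). Then $Ry=R\ell=0$.

For (b), let $m\in\Lambda_\ell$ be supported in $\Eu\setminus\F$, and write
$m_e=\xi\cdot R_e$. The vector $\xi$ is orthogonal to $R_e$ for $e\in\F$, hence
for all $e\in\Eu$. Thus $m=0$.
\end{proof}

\begin{proposition}[Separated metrics]\label{prop:separated}
Let $\ell$ be separated. Then \eqref{eq:S} is controllable if and only if $A$
has no invisible eigenfunction and $H_\ell$ contains no invisible phase.
\end{proposition}

\begin{proof}
Sufficiency follows from Theorem~\ref{thm:criterion} and the observation after
\eqref{eq:unobserved}. For necessity, consider the classes of the controlled
lengths modulo the $\Q$-span of the uncontrolled ones. No nontrivial nonnegative
rational combination of these classes vanishes. By Gordan's theorem of the
alternative over $\Q$, some $\Q$-linear functional $\varphi$ is positive on the
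controlled lengths and zero on the uncontrolled ones. If $H_\ell$ contains an
invisible phase, Corollary~\ref{cor:positive} applies with
$y_e=\varphi(\ell_e)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bound}(i) and (ii)]
Suppose that $b>\rho(\ell)$, and take $\F$ and $y$ from Lemma~\ref{lem:sparse}.
As $|\F|<b$, there is a primitive subgraph $K\subset\Eu\setminus\F$. Its lengths
are rationally independent, so some $\theta\in H_\ell$ takes on $K$ the values
required in Lemma~\ref{lem:primitive}(b). Since $y=0$ on $K$,
Corollary~\ref{cor:positive} shows that \eqref{eq:S} is not controllable. This
proves (i).

Under GGCC, Lemma~\ref{lem:primitive}(a) excludes invisible eigenfunctions and
unobserved sequences, so \eqref{eq:S} is controllable. Suppose now that GGCC
fails. If $\rho(\ell)=0$, then (i) rules out controllability. If $\ell$ is
separated and no uncontrolled edge has a Neumann end, then $0\in H_\ell$ is an
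invisible phase by Lemma~\ref{lem:primitive}(b), and
Proposition~\ref{prop:separated} applies.
\end{proof}

Part (iii) is proved after the classification of stars.

\section{Explicit classification of exceptional metrics}

\subsection{Stars}

Let $\G$ be a star with at least two edges, each parametrized from its exterior
end. Put $\tau_e=0$ for a Dirichlet end and $\tau_e=\pi/2$ for a Neumann end,
and let $s_e(\theta)=\sin(\theta_e+\tau_e)$. Let $\Sigma_e$ be the spectrum of
$-\partial_x^2+V$ on the single edge $e$, with the given exterior condition and
a Dirichlet condition at the center.

\begin{theorem}[Stars with arbitrary lengths and potentials]\label{thm:star}
On a star, \eqref{eq:S} is controllable if and only if the following hold for
all distinct $e,f\in\Eu$:
\begin{enumerate}[label=(\alph*)]
\item $\dist(\Sigma_e,\Sigma_f)>0$;
\item whenever $\theta\in H_\ell$ and $s_e(\theta)=s_f(\theta)=0$, there is
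$e_0\in\Ec$ with $s_{e_0}(\theta)=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Necessity.}
Let $u_e,u_f$ be eigenfunctions for $\lambda\in\Sigma_e$ and
$\lambda'\in\Sigma_f$, with derivative $1$ at the center, extended by zero. Then
$u=u_e-u_f$ lies in $\operatorname{Dom}A$, vanishes on the controlled edges, and
satisfies $\|(A-\lambda)u\|\le|\lambda-\lambda'|\,\|u\|$. So \eqref{eq:hautus}
implies (a).

Suppose that (b) fails at $\theta$. A $\theta$-wave with $\delta(w)=0$ has the
form $w_j=r_j\sin(x+\tau_j)$, $j\in\E$. Its value at the center is
$r_es_e(\theta)=0$. Since $s_j(\theta)\ne0$ for $j\in\Ec$, it vanishes on the
controlled edges. There is also a nonzero such wave supported on $e\cup f$. Thus
$0\ne N(\theta)\subset\ker P$, and Proposition~\ref{prop:access} applies with
$y=0$.

\emph{Sufficiency.}
An invisible eigenfunction vanishes at the center and is nonzero on at least two
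uncontrolled edges. This is excluded by (a).

Suppose that there is an unobserved sequence. We drop its index, pass to
subsequences freely, and write $s_j=s_j(\vartheta(k))$. By \eqref{eq:wave},
there are bounded coefficients $r_j$, tending to zero on $\Ec$ but not all
tending to zero, such that
\begin{equation}\label{eq:star}
r_js_j-r_ls_l=o(1/k)\quad(j,l\in\E),\qquad
\sum_jr_j\cos(\vartheta_j(k)+\tau_j)=o(1/k).
\end{equation}
We may assume that every $r_j$ converges and that $[k\ell]\to\theta\in H_\ell$.
If $r_j$ has a nonzero limit, comparison with a controlled edge gives $s_j\to0$.
The second relation then shows that at least two coefficients $r_e,r_f$ have
nonzero limits. Thus $e,f\in\Eu$ and $s_e(\theta)=s_f(\theta)=0$.

Write $[k\ell]=\theta+x$ with $x\in W_\ell$ and $x\to0$. The linear map
$x\mapsto(x_e,x_f)$ on $W_\ell$ has a linear right inverse on its range. So
there is $x'\in W_\ell$ with $x'_e=x_e$, $x'_f=x_f$ and
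$|x'|\le C(|x_e|+|x_f|)$. Apply (b) at $\theta+x-x'$. Since
$\vartheta(k)=k\ell+O(1/k)$, we find $e_0\in\Ec$ with
\[
|s_{e_0}|\le|x'|+C/k\le C\bigl(|s_e|+|s_f|+1/k\bigr).
\]
By \eqref{eq:star}, $|s_e|+|s_f|\le C|r_{e_0}s_{e_0}|+o(1/k)$. As $r_{e_0}\to0$,
it follows that $|s_e|+|s_f|=o(1/k)$.

Now regard $e$ as a one-edge graph with a Dirichlet condition at the center.
There the wave $\sin(x+\tau_e)$ has $\delta(w)=|s_e|=o(1/k)$.
Lemma~\ref{lem:reduction} and the spectral theorem give
$\dist(k^2,\Sigma_e)\to0$. The same holds for $f$, which contradicts (a).
\end{proof}

Recall that $\xi$ is \emph{badly approximable} if $\inf_{n\ge1}n\nZ{n\xi}>0$.

\begin{corollary}[Dirichlet stars with one controlled edge]\label{cor:star}
On a Dirichlet star with $V=0$ and $\Ec=\{e_0\}$, equation \eqref{eq:S} is
controllable if and only if, for all distinct $e,f\in\Eu$, the ratio
$\ell_e/\ell_f$ is badly approximable and $\ell_{e_0}\in\Z\ell_e+\Z\ell_f$.
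\end{corollary}

\begin{proof}
Here $\Sigma_e=\{\pi^2p^2/\ell_e^2:p\ge1\}$, so (a) reads
\begin{equation}\label{eq:bad}
\inf_{p,q\ge1}(p+q)\,|p\ell_f-q\ell_e|>0 .
\end{equation}
This says that $\ell_e/\ell_f$ is badly approximable. Condition (b) says that
the character $e^{2i\theta_{e_0}}$ of $H_\ell$ is trivial on the joint kernel of
$e^{2i\theta_e}$ and $e^{2i\theta_f}$. By duality for compact abelian groups,
this means that it is a product of integer powers of these two characters.
Evaluating on the dense orbit $[k\ell]$, we obtain the stated condition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bound}(iii)]
By part (i), the set in question lies in a countable union of rational subspaces
of codimension $b$. This gives the upper bound. If $b=0$, every metric is
controllable.

Consider a Dirichlet star with uncontrolled edges $1,\dots,n$, where $n\ge2$, so
that $b=n-1$. Fix $e_0\in\Ec$. For $s>0$ and a badly approximable $\xi>0$, set
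\[
\ell_j=s(\xi+j)\quad(1\le j\le n),\qquad \ell_{e_0}=s\,(n-1)!,
\]
and let the other $|\E|-n-1$ lengths be arbitrary. For $j\ne l$, the length
$\ell_{e_0}$ is an integer multiple of $\ell_j-\ell_l$, so (b) holds. Moreover,
\[
|p\ell_l-q\ell_j|=s\,|(p-q)\xi+pl-qj| .
\]
This is at least $cs/(p+q)$ if $p\ne q$, and at least $s$ if $p=q$. So
\eqref{eq:bad} holds, and these metrics are controllable with $V=0$.

The badly approximable numbers have Hausdorff dimension one~\cite{J}, and the
parametrization is a smooth embedding. These metrics therefore form a set of
dimension $2+(|\E|-n-1)=|\E|-b$.
\end{proof}

\begin{remark}[Effect of the potential]
On a Dirichlet star with unit lengths, (b) always holds. If $V$ takes pairwise
distinct constant values in $(0,1)$ on the edges, then (a) holds as well, and
the equation is controllable from any one edge. With $V=0$ it is not
controllable as soon as two edges are uncontrolled.
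\end{remark}

\subsection{Orbit closures of dimension at most two}

\begin{theorem}[Lengths of rational dimension at most two]\label{thm:two}
Let $\G$ be arbitrary, $V=0$ and $\dim H_\ell\le2$. Then \eqref{eq:S} is
controllable if and only if every invisible phase $\theta\in H_\ell$ satisfies:
\begin{enumerate}[label=(\alph*)]
\item $[k\ell]\ne\theta$ for all $k>0$, and
$\liminf_{k\to\infty}k\dist([k\ell],\theta)>0$;
\item $N(\theta,y)\cap\ker P=0$ for every $y\in W_\ell\setminus\{0\}$.
\end{enumerate}
In that case $H_\ell$ contains only finitely many invisible phases. The two
conditions are sufficient in every dimension.
\end{theorem}

Condition (b) is a matter of finite-dimensional linear algebra. When
$\dim H_\ell=2$, the lower bound in (a) is an inhomogeneous bad approximability
condition on the slope of the flow.

\begin{proof}
Since $V=0$, there is an invisible eigenfunction with eigenvalue $k^2>0$ exactly
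when $[k\ell]$ is an invisible phase. Eigenfunctions with eigenvalue $0$ are
constant, hence not invisible.

Assume (a) and (b), and suppose that $(k_n,a_n)$ is an unobserved sequence.
Along a subsequence, $a_n\to a\ne0$ with $Pa=0$, and $[k_n\ell]=\theta+x_n$,
where $\theta$ is invisible and $x_n\to0$ in $W_\ell$. By (a),
$t_n=|x_n|\ge c/k_n$. We may assume that $x_n/t_n\to y\ne0$. Then
Lemma~\ref{lem:split}(b) gives $a\in N(\theta,y)$, contrary to (b). So
\eqref{eq:S} is controllable. The same lemma shows that, under (b), the compact
set of invisible phases in $H_\ell$ has no accumulation point.

Conversely, assume controllability, and let $\theta\in H_\ell$ be invisible.
Testing \eqref{eq:criterion} with an invisible unit vector of $N(\theta)$, and
using the first paragraph, we get (a). If $\dim H_\ell=1$, the orbit is periodic
and (a) is impossible, so there are no invisible phases.

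Let $\dim H_\ell=2$, and suppose that $a\in N(\theta,y)\cap\ker P$ with $a\ne0$
and $0\ne y\in W_\ell$. As $\widehat\ell$ is positive definite, $y$ is not
parallel to $\ell$. Thus $\ell$ and $y$ span $W_\ell$. Identify $H_\ell$ with
$\R^2/\Z^2$ so that $\ell$ becomes $(\eta_1,\eta_2)$ with $\eta_1>0$, and
$\theta$ becomes $(\xi_1,\xi_2)$. The slope $\eta_2/\eta_1$ is irrational.

By \cite[Theorem~440]{HW}, for irrational $\sigma$ and any real $\xi$ there are
infinitely many $n\ge1$ with $\nZ{n\sigma-\xi}<3/n$. Hence infinitely many of
the numbers $k_n=(\xi_1+n)/\eta_1$ satisfy
\[
[k_n\ell]=\theta+\sigma_n\ell+t_ny,\qquad \sigma_n,t_n=O(1/k_n).
\]
Replace $k_n$ by $k_n-\sigma_n$. By Lemma~\ref{lem:split}(a),
$(I-U(k_n\ell))(a+t_na')=O(k_n^{-2})$. This is an unobserved sequence, a
contradiction.
\end{proof}

\subsection{The ring with two pendant edges}

\begin{proof}[Proof of Theorem~\ref{thm:ring}]
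Orient $e_1$ from $v$ to $v'$, $e_2$ from $v'$ to $v$, and $e_3,e_4$ away from
their exterior ends. Write $s_j=\sin\theta_j$ and $c_j=\cos\theta_j$. For a real
$\theta$-wave, put $z=z_{e_1}(0)\in\C$ and $r_j=w_{e_j}(0)\in\R$ for $j=3,4$.

The Neumann conditions say that $w_{e_j}=r_j\cos x$ for $j=3,4$. Continuity
along the ring and the Kirchhoff condition at $v'$ say that
$z_{e_2}(0)=e^{i\theta_1}z+ir_4s_4$. The remaining vertex conditions are
\begin{equation}\label{eq:ring}
\re z=r_3c_3,\qquad \re(e^{i\theta_1}z)=r_4c_4,\qquad
\bigl(1-e^{i(\theta_1+\theta_2)}\bigr)z
=i\bigl(r_3s_3+r_4s_4e^{i\theta_2}\bigr).
\end{equation}
For a general real wave, all these relations hold up to $O(\delta(w))$.
Conversely, an approximate solution of \eqref{eq:ring} defines a wave for which
$\delta(w)$ is bounded by a multiple of the error. So an unobserved sequence
exists if and only if, along some sequence $k\to\infty$ with $\theta=k\ell$,
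system \eqref{eq:ring} can be solved up to $o(1/k)$ with $|z|=1$ and
$r_3,r_4\to0$.

\emph{Step 1: necessity of the second condition in \eqref{eq:littlewood}.}
Suppose that the lower limit is zero. For each integer $Q\ge2$, choose $n'\ge Q$
with $n'\nZ{n'\alpha}\nZ{n'\beta}\le Q^{-7}$. By Dirichlet's theorem there is
$1\le q\le Q^2$ such that $n=qn'$ satisfies $\nZ{n\alpha},\nZ{n\beta}\le1/Q$.
Moreover,
\[
n\nZ{n\alpha}\nZ{n\beta}\le q^3Q^{-7}\le1/Q .
\]
Take $k=2\pi n/L$, so that $\theta_1+\theta_2=2\pi n$, $\theta_1=\pi n\alpha$
and $\theta_4=\pi n\beta$. Put $z=i$, $r_3=0$ and $r_4=-s_1/c_4$. As
$Q\to\infty$, we have $|c_4|\to1$ and $r_4\to0$. The first two equations of
\eqref{eq:ring} hold exactly, and the error in the third is
$|s_1s_4/c_4|=o(1/k)$. Hence \eqref{eq:S} is not controllable.

\emph{Step 2: necessity of $\gamma\in\Z$.}
By Step~1 we may assume that $\alpha$ is irrational.

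Suppose first that $\gamma$ is irrational. Choose a $\Q$-linear functional with
$\varphi(L)=0$ and $\varphi(\ell_3+\ell_4)=1$, and put $y_j=\varphi(\ell_j)$. At
$\theta=0$, the solutions of \eqref{eq:ring} are spanned by
$(z,r_3,r_4)=(i,0,0)$ and $(1,1,1)$. By \eqref{eq:form}, the form of
$\widehat y$ in this basis is
\[
\tfrac12\operatorname{diag}(y_1+y_2,\ y_1+y_2+y_3+y_4)
=\tfrac12\operatorname{diag}(0,1).
\]
Thus $N(0,y)$ is spanned by the first solution, which is invisible.
Proposition~\ref{prop:access} excludes controllability.

Suppose next that $\gamma$ is rational, with reduced denominator $q\ge2$. Choose
integers $n\equiv1\pmod q$ with $\nZ{n\alpha}\to0$, and let $\theta\in H_\ell$
be a limit point of $[2\pi n\ell/L]$. Then
\[
e^{i\theta_1}=e^{i\theta_2}=c_1=\pm1,\qquad
|\sin(\theta_3+\theta_4)|=|\sin\pi\gamma|\ne0 .
\]
System \eqref{eq:ring} gives $r_3c_3=c_1r_4c_4$ and $r_3s_3+c_1r_4s_4=0$, whence
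$r_3=r_4=0$. Since $(i,0,0)$ is a solution, $0\ne N(\theta)\subset\ker P$.
Proposition~\ref{prop:access} applies with $y=0$.

\emph{Step 3: sufficiency.}
Assume \eqref{eq:littlewood}, so that $\alpha$ is irrational. By
\eqref{eq:ring}, an invisible eigenfunction would give $kL=2\pi n$ and
$\sin(\pi n\alpha)=0$ with $n\ge1$. This is impossible.

Suppose that there is an unobserved sequence. Then $\re z\to0$ and
$|\im z|\to1$. The third equation gives $kL=2\pi n+\epsilon$ with integers
$n\to\infty$ and $\epsilon\to0$. Put $\eta=|\epsilon|+1/k$ and
$r=(-1)^{\gamma n}r_3$. Since
$\theta_3+\theta_4=\pi\gamma n+\gamma\epsilon/2$ and $r_3\to0$,
\[
r_3c_3=rc_4+o(\eta),\qquad r_3s_3=-rs_4+o(\eta).
\]
Also $r_4e^{i\theta_2}=r_4e^{-i\theta_1}+o(\eta)$. The third equation of
\eqref{eq:ring} becomes $\epsilon z=s_4(r-r_4e^{-i\theta_1})+o(\eta)$. Its real
and imaginary parts give
\begin{equation}\label{eq:ring2}
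s_4r=s_4r_4c_1+o(\eta),\qquad \epsilon\im z=r_4s_1s_4+o(\eta).
\end{equation}
The first two equations give $s_1\im z=c_4(c_1r-r_4)+o(\eta)$. Multiply this by
$s_4$ and use the first relation in \eqref{eq:ring2}:
\[
s_1s_4\,(\im z+r_4c_4s_1)=o(\eta).
\]
Therefore $s_1s_4=o(\eta)$. The second relation in \eqref{eq:ring2} now gives
$\epsilon=o(\eta)$, that is, $\epsilon=o(1/k)$. Hence $s_1s_4=o(1/k)$. Since
$\theta_1=\pi n\alpha+O(\epsilon)$ and $\theta_4=\pi n\beta+O(\epsilon)$, we
obtain $n\nZ{n\alpha}\nZ{n\beta}\to0$. This contradicts \eqref{eq:littlewood}.

Finally, if Littlewood's conjecture is true, no metric satisfies
\eqref{eq:littlewood}. If it is false, there is a counterexample with
$\alpha,\beta\in(0,1)$. The metric $\ell=(\alpha,2-\alpha,1-\beta,\beta)$ then
satisfies \eqref{eq:littlewood} with $\gamma=1$.
\end{proof}

\section{Discussion and scope}

Two kinds of arithmetic information govern exact controllability. The rational
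relations determine the torus $H_\ell$, and Theorem~\ref{thm:bound} shows that
at least $b$ of them are needed. Once they are present, the answer can also
depend on how fast the orbit approaches the invisible phases. This is the origin
of the bad approximability and Littlewood conditions above.

The dimension bound is attained on Dirichlet stars, and we do not claim that it
is attained on every graph. Condition \eqref{eq:criterion} is exact for all
graphs, but we have evaluated it only for the classes described above. By
Theorem~\ref{thm:ring}, determining which configurations admit a controllable
metric would decide Littlewood's conjecture. To our knowledge that conjecture is
open; its set of exceptions has Hausdorff dimension zero~\cite{EKL}. Complex or
time-dependent potentials, other vertex couplings, and the cost of fast controls
are not treated here.

\end{document}
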